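\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Greedy Solutions for Multi-Unit Combinatorial Auctions:\\
A Short Proof of the Square-Root Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a multi-unit combinatorial auction with $k$ indivisible units for
sale, in which supply is the only constraint on the winning bids.
Gonen and Lehmann showed that granting bids greedily, by price divided by the
square root of the number of units requested, yields at least $1/\sqrt{k}$ of
the optimal value.
We give a short proof, with the same hypotheses and the same constant.
It looks only at the first bid granted: making room for this bid in an optimal
solution costs at most $\sqrt{k}$ times its price, and induction does the rest.
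\end{abstract}

\noindent\textbf{Keywords:} Combinatorial Auctions, Greedy Algorithms

\section{Auctions with identical units}
\label{sec:intro}
In a combinatorial auction, buyers offer prices for bundles of items.
The auction is multi-unit when some of the items are interchangeable, so that a
bid names quantities and not particular items.
The seller wants the most valuable set of bids that the supply can satisfy.
This problem contains:
\begin{itemize}
\item weighted set packing, when no two items are alike, and
\item knapsack, when all of them are.
\end{itemize}
Both are NP-hard, and it is natural to ask what a greedy choice can guarantee.

For $k$ distinct items, a greedy algorithm with ratio $\sqrt{k}$ was analyzed
in~\cite{LOS}, and a textbook proof may be found in~\cite{BN}.
The main theorem of Gonen and Lehmann~\cite[Theorem~3]{GL} extends this ratio to
multi-unit auctions, at the cost of a longer argument.
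Greedy algorithms for packing problems have also been analyzed through
linear programming duality in~\cite{Krysta}.

This paper is concerned with the proof of the theorem of~\cite{GL}.
Ours is an induction with one counting step and one line of calculation, and
it assumes only the Cauchy--Schwarz inequality.
Two ideas are borrowed.
The calculation is the one made for distinct items in~\cite{BN}.
Removing elements of an optimal solution to make room for a greedy choice is
the exchange argument of matroid theory, in the form used by
Mestre~\cite{Mestre}.
Our contribution is the observation that, with at most one bid removed for each
unit sold, these two ideas give the whole multi-unit theorem.
The proof is in Section~\ref{sec:theory}, and Section~\ref{sec:compare}
compares it with earlier ones.

\section{Choosing bids greedily}
\label{sec:greedy}
There are $n$ commodities and $k_j$ units of commodity $j$, for a total of
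$k=\sum_j k_j$ units.
Bid $i$ offers a rational price $p(i)\geq 0$ for $q(i,j)$ units of each
commodity $j$.
The $k_j$'s and the $q(i,j)$'s are nonnegative integers, and several bids may be
identical.
We say that $i$ \emph{requests} $j$ if $q(i,j)\geq 1$, and that $i$ \emph{fits}
if $q(i,j)\leq k_j$ for all $j$.
The \emph{size} of $i$ is $s(i)=\sum_j q(i,j)$.
A \emph{solution} is a set $S$ of bids such that
$\sum_{i\in S}q(i,j)\leq k_j$ for all $j$, and its value is
$p(S)=\sum_{i\in S}p(i)$.
Maximizing this value is called the weighted multi-set packing (WMSP) problem
in~\cite{GL}.

A greedy algorithm stops if no bid fits.
Otherwise it grants a bid $g$ of highest rank among those that fit, and goes on
to the \emph{residual auction}, in which $g$ is deleted and the supplies are
$k_j-q(g,j)$.
We write $\beta$ for the value it obtains and $\alpha$ for the optimal value.
The ranking proposed in~\cite{LOS,GL} is by decreasing
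\begin{equation}
\label{eq:r}
r(i)=\frac{p(i)}{\sqrt{s(i)}}\,.
\end{equation}

Two remarks are in order.
First, we assume throughout that $s(i)\geq 1$.
Bids of size zero may be granted beforehand: this adds the same nonnegative
amount to $\alpha$ and to $\beta$, and cannot worsen their ratio.
Secondly, with criterion~(\ref{eq:r}) the running time is polynomial, even for
inputs written in binary.
A bid that ceases to fit never fits again, so it is enough to sort the bids by
the rational numbers $p(i)^2/s(i)$ and to scan them once.

\section{Theoretical considerations: the approximation ratio}
\label{sec:theory}
We first recall why $\sqrt{k}$ is the ratio to aim for.
Call a greedy algorithm \emph{oblivious} if, for each vector of supplies, it
ranks the possible bids by a total order that does not depend on which bids
were submitted.
The next result and its two examples are those of~\cite[Theorem~2]{GL},
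written here with rational prices.
It is needed only for Corollary~\ref{co:best}.

\begin{theorem}[Gonen and Lehmann]
\label{the:lower}
For any oblivious greedy algorithm, any positive supplies and any
$0<\rho<\sqrt{k}$, there is a set of bids on which $\alpha>\rho\,\beta$.
\end{theorem}
\begin{proof}
Choose a rational $P\neq 1$ with $\rho<P<k/\rho$, and let bid $A$ offer $P$ for
the entire supply.
A \emph{unit bid} offers $1$ for one unit.
If some unit bid outranks $A$, submit only that bid and $A$: then $\beta=1$ and
$\alpha\geq P>\rho$.
If not, submit $A$ together with $k_j$ unit bids for each commodity $j$: then
$\beta=P$ and $\alpha\geq k>\rho P$.
\end{proof}

We now come to the main theorem.

\begin{theorem}[Gonen and Lehmann]
\label{the:upper}
On every WMSP problem, and however ties are broken, the greedy algorithm with
criterion~(\ref{eq:r}) satisfies $\alpha\leq\sqrt{k}\,\beta$.
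\end{theorem}
\begin{proof}
We use induction on the number of bids.
Let $OP$ be an optimal solution.
If it is empty there is nothing to prove.
Otherwise the algorithm grants a first bid $g$, and $r(i)\leq r(g)$ for all
$i\in OP$, because these bids fit.

List the bids of $OP$, with $g$ first if it is one of them.
For each commodity $j$, mark the first $q(g,j)$ bids of the list that request
$j$, or all such bids if there are fewer.
The set $D$ of marked bids has at most $s(g)$ elements, and
$g\notin OP\setminus D$.
For each $j$, either the bids of $D$ request at least $q(g,j)$ units of $j$, or
no bid of $OP\setminus D$ requests $j$.
In both cases $OP\setminus D$ requests at most $k_j-q(g,j)$ units of $j$.
Hence $OP\setminus D$ is a solution of the residual auction.
That auction has fewer than $k$ units and greedy value $\beta-p(g)$, so by
induction
\begin{equation}
\label{eq:rest}
\alpha-p(D)\;\leq\;\sqrt{k}\,\bigl(\beta-p(g)\bigr).
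\end{equation}
The sizes of the bids of $D\subseteq OP$ add up to at most $k$, so by
Cauchy--Schwarz
\begin{equation}
\label{eq:loss}
p(D)\;\leq\;r(g)\sum_{i\in D}\sqrt{s(i)}
\;\leq\;r(g)\sqrt{|D|\,k}
\;\leq\;r(g)\sqrt{s(g)\,k}
\;=\;\sqrt{k}\,p(g).
\end{equation}
Add~(\ref{eq:rest}) and~(\ref{eq:loss}).
\end{proof}

Together, the two theorems give the conclusion of~\cite[Corollary~1]{GL}.

\begin{corollary}
\label{co:best}
For any positive supplies, the best worst-case ratio of an oblivious greedy
algorithm is $\sqrt{k}$, and criterion~(\ref{eq:r}) achieves it.
\end{corollary}

The same induction treats the normalized criterion
\begin{equation}
\label{eq:norm}
r'(i)=\frac{p(i)}{\sqrt{t(i)}}\,,\qquad
t(i)=\sum_{j\,:\,q(i,j)>0}\frac{q(i,j)}{k_j}\,,
\end{equation}
which we evaluate only on bids that fit.
Its ratio is stated in~\cite{GL} without a written proof.
Since we compare bids at one step only, it does not matter whether the ranking
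changes from a step to the next.

\begin{proposition}
\label{pr:norm}
Let $M$ be the largest of the initial supplies.
The greedy algorithm with criterion~(\ref{eq:norm}) satisfies
$\alpha\leq\sqrt{Mn}\,\beta$, whether the denominators in $t$ keep their initial
values or are replaced by the remaining supplies after each step.
\end{proposition}
\begin{proof}
Repeat the proof of Theorem~\ref{the:upper}, with $M$ and $n$ fixed and with
$\sqrt{Mn}$ in place of $\sqrt{k}$ in~(\ref{eq:rest}).
At every step, each denominator is at most $M$ and at least the remaining
supply of its commodity.
Therefore $|D|\leq s(g)\leq M\,t(g)$ and $\sum_{i\in D}t(i)\leq n$.
In place of~(\ref{eq:loss}) we obtain
\[
p(D)\;\leq\;r'(g)\sum_{i\in D}\sqrt{t(i)}
\;\leq\;r'(g)\sqrt{M\,t(g)\,n}\;=\;\sqrt{Mn}\,p(g).\qedhere
\]
\end{proof}

\section{Comparison with earlier proofs}
\label{sec:compare}
The proofs in~\cite{LOS,BN,GL} all ask why a bid of $OP$ was refused.
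With distinct items the answer is easy: an earlier winner $g$ took one of its
items, and $g$ can be blamed in this way at most $s(g)$ times.
With identical units this count breaks down.
Take one commodity with $k\geq 2$ units and $2k$ unit bids, and let $OP$ consist
of the $k$ bids that the algorithm refuses.
All of them share a commodity with the first winner, and all of them still fit
until the last winner is chosen.
Blaming either of these winners charges a value of $k$ to a price of $1$.

In~\cite{GL} the blame is therefore laid on commodities.
Besides Cauchy--Schwarz, the proof there has five steps:
\begin{enumerate}
\item reduce to the case in which the optimal and greedy solutions are disjoint,
\item bound $\beta^2$ from below by a sum of squares, and split this sum by
commodity,
\item partition $OP$ according to a commodity that ran short when each bid was
refused,
\item in each class, use the refusal of the best ranked bid to bound the number
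of bids of the class, and
\item compare, class by class, the sums of the $r(i)^2$ with the sums of step~2.
\end{enumerate}
Our proof replaces these steps by the marking rule and the induction.
It never asks why, or whether, a bid is refused.
A marked bid may still fit, and may even be granted later; all that matters is
that the unmarked bids fit together.
In the example above, every winner is charged exactly one bid.
One by-product of the longer argument is not recovered: when the two solutions
are disjoint, it allows $\beta$ to be replaced by the Euclidean norm of the
prices granted.
That refinement is not part of the theorem.

The theorem of~\cite{Mestre} concerns systems in which an element can be
inserted into a solution at the cost of at most $d$ removals, and gives the
ratio $d$ for the ranking by price.
Knapsack constraints are known to form such systems, with a $d$ that depends on
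their coefficients~\cite[Section~2.2]{FHK}.
This does not imply Theorem~\ref{the:upper}, since here $d$ may be as large as
$k$.
What is needed is the bound $s(g)$, particular to the bid inserted, whose square
root cancels the denominator of $r(g)$ in~(\ref{eq:loss}).

\section{Conclusions}
\label{sec:conc}
The ratio $\sqrt{k}$ follows from three properties of the bids removed to make
room for a greedy choice $g$:
\begin{itemize}
\item there are at most $s(g)$ of them,
\item they request at most $k$ units in all, and
\item none of them is ranked strictly above $g$.
\end{itemize}
These hold whether or not some units are identical, and the multi-unit theorem
needs no calculation beyond the one already used for distinct items.

\end{document}
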